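# Training Neural Networks to Global Optimality with Quasi-Polynomially Many Convex Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the cost of training neural networks (NNs) to global optimality by convex optimization. We prove that, for every fixed weight decay $\eta>0$, a fully connected network with tanh or a similar smooth activation can be trained to within $\varepsilon$ of the global optimum by solving $\exp(\mathrm{polylog}(1/\varepsilon))$ convex programs. This bound is independent of the widths, the depth, the input dimension and the number of samples, and it holds for arbitrary data in the unit ball. Class-wise hard constraints can be imposed under a stability condition. We also prove that quasi-polynomial time is necessary. Under the exponential time hypothesis, the optimal dependence on the accuracy for one hidden layer is $\exp(\log^{\Theta(1/\eta)}(1/\varepsilon))$.**

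## I. Introduction

Convex optimization promises two things that local search does not: global optimality and exact treatment of constraints. Zohrizadeh et al. [1] pursued this promise for NNs. They lifted the training problem to a convex program whose size is linear in the number of samples, and showed that the relaxation is exact when a regularizer centered at an initial point has a sufficiently large weight $\eta$. A large $\eta$ keeps the solution near that point, so their sequential method guarantees descent but not global optimality.

This raises the question of what convex programming can achieve when the regularization is too weak to convexify the problem. The available evidence is discouraging. Exact convex formulations for non-polynomial activations are exponentially large in general [2], [3], and the known approximation schemes for networks with bounded weights take time exponential in a power of $1/\varepsilon$ [4], [5]. We answer the question for the most common regularizer, weight decay, at any fixed strength.

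### A. Contributions

Our first result (Theorem 1) is a deterministic algorithm that solves $\exp(\mathrm{polylog}(1/\varepsilon))$ convex programs and returns an $\varepsilon$-optimal network *of the prescribed architecture*. It needs no overparameterization, no teacher network, and no assumption on the rank or distribution of the data. Each program has size linear in the number of samples. Hard constraints of the kind used in [1] for imbalanced classification are satisfied exactly.

Our second result (Theorem 2) is a lower bound of the same form. For tanh networks with one hidden layer and small fixed $\eta$, the two theorems place the dependence on $\varepsilon$ between

$$\exp\big(\log^{c/\eta}(1/\varepsilon)\big)\qquad\text{and}\qquad \exp\big(O(\log^{16/\eta+4}(1/\varepsilon))\big),$$

where $c>0$ is absolute. The lower bound assumes the exponential time hypothesis (ETH). Under ETH, training to inverse-polynomial accuracy is therefore neither solvable in polynomial time nor NP-hard.

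Bounded weights alone do not explain the upper bound. With a single hidden node, the problem becomes NP-hard if weight decay is replaced by a norm constraint, or tanh by ReLU (Proposition 2).

### B. Notation

We write $\mathcal I_n=\{1,\dots,n\}$. For a matrix $a$, the $i$th row is $a_{i*}$ and the $j$th column is $a_j$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\circ$ the Hadamard product. We set $\mathbb D^k=\{t\in\mathbb C^k:\|t\|_\infty<2\}$. The letters $C,c$ denote positive constants that may change from line to line.

## II. Problem Formulation

Consider a network with $L\ge2$ layers and widths $n_0,\dots,n_L$. The inputs $x^1\in\mathbb R^{n_0\times m}$ and labels $y\in\mathbb R^{n_L\times m}$ have columns of norm at most one. Let $\bar w^l=[\,w^l\;\,b^l\,]$ contain the weights and biases of layer $l$, and let $\bar x^l$ be $x^l$ with a row of ones appended. The forward pass is

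$$z^l=\bar w^l\bar x^l\quad(l\in\mathcal I_L),\qquad x^{l+1}=h(z^l)\quad(l\in\mathcal I_{L-1}).\tag{1}$$

We assume that $h$ is twice continuously differentiable and analytic near zero, with $h(0)=0$ and $|h'|,|h''|\le H$ for some $H\ge1$. Examples are tanh (with $H=1$), GELU, SiLU, and the Sigmoid and Softplus functions shifted to vanish at zero.

Let $\theta$ collect all weights and biases. For a fixed $\eta\in(0,1]$, the training problem is

$$\underset{\theta}{\text{minimize}}\quad J(\theta)\triangleq\frac1{2m}\|z^L-y\|^2+\frac\eta2\|\theta\|^2\tag{2a}$$

$$\text{subject to}\quad g_i(\theta)\triangleq\frac1{|\mathcal C_i|}\sum_{j\in\mathcal C_i}\phi_{ij}(z^L_j)-\kappa_i\le0,\qquad i\in\mathcal I_K.\tag{2b}$$

Here $K\ge0$ is fixed, the functions $\phi_{ij}$ are convex and 1-Lipschitz, and the classes $\mathcal C_i\subseteq\mathcal I_m$ may be arbitrarily imbalanced. The regularizer of [1] also involves the activations and has an arbitrary center. Ours is ordinary weight decay.

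**Definition 1.** *Let $V(t)=\min\{2,\ \inf\{J(\theta):g_i(\theta)\le t\ \forall i\}\}$. Problem (2) is $\nu$-stable if $V(0)\le1$ and $|V(t)-V(0)|\le\nu|t|$ for all real $t$.*

Every unconstrained problem is $0$-stable, since $J(0)\le1/2$. For $K\ge1$ we take $\nu>0$. The second condition holds for most budgets. Indeed, $V$ is monotone with total variation at most two. By the Hardy–Littlewood maximal inequality, the common shifts of $\kappa_1,\dots,\kappa_K$ for which the condition fails have measure $O(1/\nu)$.

We call $\theta$ *$\varepsilon$-optimal* if it satisfies (2b) and $J(\theta)\le V(0)+\varepsilon$. Throughout, $\varepsilon\in(0,1/2)$.

## III. Related Work

Pilanci and Ergen gave exact convex formulations of ReLU training with weight decay, of polynomial size when the data have fixed rank [2], [3]. Bartan and Pilanci obtained polynomial size for two layers and quadratic activations [6]. Bienstock, Muñoz and Pokutta [7] approximate general training problems by linear programs that are linear in $m$ but exponential in the number of parameters.

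A second line of work bounds the norms of the weights. Zhang et al. [4] train deep networks in time exponential in a power of $1/\varepsilon$. Goel et al. [5] train $n$ bounded ReLUs in time $2^{O(n^5/\varepsilon^2)}$ times a polynomial, and show conditionally that the power of $\varepsilon$ is optimal. Kernel methods [8] do not return a network or minimize (2a). We know of no earlier worst-case bound for (2a), in arbitrary dimension and width, that is quasi-polynomial in $1/\varepsilon$.

Our proofs borrow several ideas. Enumerating a few non-convex directions is a standard device in quadratic programming [9]. Lemma 2 is a Lyapunov–Schmidt reduction [10]. Gram matrices were used to describe weight-decayed networks in [11]. Lemma 3 follows the moment-matching covers of Daskalakis and Papadimitriou [12]. Moment and derivative matching also underlie recent results on compressing a given network [13], [14], with exponents that depend on a dimension. Finally, configurations with equal low-order moments were used for hardness proofs in [15].

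## IV. Global Training by Convex Programs

We split $\theta$ into a *skeleton* and a *free part*, so that the problem is convex in the free part. We then construct a short list of skeletons, one of which has a nearly optimal completion. In this section, constants depend only on $h,\eta,K,\nu$.

### A. Exact Penalty

Assume that (2) is $\nu$-stable. Set $F=J$ if $K=0$, and otherwise

$$F=J+2\nu\max\{0,\ g_1+\zeta,\ \dots,\ g_K+\zeta\},\qquad\zeta=\frac{\varepsilon}{2\nu}.$$

**Lemma 1.** *We have $\min F\le V(0)+\varepsilon/2$. Every $\theta$ with $F(\theta)\le\min F+\varepsilon/2$ is $\varepsilon$-optimal.*

*Proof.* The case $K=0$ is immediate. Otherwise $\min F\le V(-\zeta)\le V(0)+\varepsilon/2$, so $J(\theta)\le F(\theta)\le V(0)+\varepsilon$. If $t=\max_ig_i(\theta)$ were positive, then $F(\theta)\ge V(t)+2\nu(t+\zeta)\ge V(0)+\nu t+\varepsilon$, a contradiction. □

Put $R=2/\sqrt\eta$, so that $F(\theta)\le2$ implies $\|\theta\|\le R$. By the AM–GM inequality, any set $\mathcal S$ of $j$ layers satisfies

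$$\prod_{l\in\mathcal S}H\|\bar w^l\|\le\big(H\|\theta\|/\sqrt j\big)^j.\tag{3}$$

For $\|\theta\|\le3R$, the right-hand sides sum over all $j$ to at most $C$. The chain rule and the bound $\|a\circ a\|\le\|a\|^2$ therefore give two properties on this ball, for all widths and depths.

- **(P1)** The columns of $\bar x^l$ and $z^l$ have norm at most $C$, and each column of $z^L$ is $C$-Lipschitz in $\theta$.
- **(P2)** The map from $z^1_j$ to $x^L_j$ has first and second derivatives of operator norm at most $C$.

Write $F=\Psi(z^L)+\frac\eta2\|\theta\|^2$, where $\Psi$ is convex. Define probability weights

$$\pi_j=\frac1{K+1}\Big(\frac1m+\sum_{i:\,j\in\mathcal C_i}\frac1{|\mathcal C_i|}\Big),\qquad\Pi=\mathrm{diag}(\pi).$$

By the subdifferential rules for sums and maxima, every subgradient of $\Psi$ at $z$ has the form $\lambda\Pi$, where

$$\|\lambda_j\|\le(K+1)(\|z_j-y_j\|+2\nu),\qquad\sum_j\pi_j\|\lambda_j\|\le\frac1m\sum_j\|z_j-y_j\|+2\nu.\tag{4}$$

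In particular, $F$ is $C$-Lipschitz on $\{\|\theta\|\le3R\}$.

At fixed $\eta$, very deep networks are nearly constant. Choose $L_0=O(\log(1/\varepsilon))$ sufficiently large. If $L>L_0$, then by (3), setting all but the last $L_0$ layers of a minimizer to zero increases $F$ by at most $\varepsilon/4$. The remaining problem has depth $L_0$ and zero inputs. It thus suffices to minimize $F$ to accuracy $\varepsilon/4$, assuming that

$$L\le C\log(1/\varepsilon),\qquad\min F\le2.\tag{5}$$

### B. Convex Subproblem

Let the columns of $U$ be the $r=\min\{n_0,r_0\}$ leading orthonormal eigenvectors of $\Sigma=x^1\Pi(x^1)^\top$, where $r_0$ is a large constant.

**Definition 2.** *The skeleton of $\theta$ is $\sigma=(w^1U,\,b^1,\,\bar w^2,\dots,\bar w^{L-1})$. Its free part is $\xi=(w^1(I-UU^\top),\,\bar w^L)$.*

This is an orthogonal decomposition of $\theta$. For a given skeleton, consider

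$$\underset{\|\xi\|\le2R}{\text{minimize}}\quad F(\sigma,\xi).\tag{6}$$

**Proposition 1.** *If $r_0$ is a sufficiently large constant, then (6) is convex whenever $\|\sigma\|\le2R$.*

*Proof.* Let $\Delta=(\Delta^1,\Delta^L)$ be a direction in the free part. Since $\operatorname{tr}\Sigma\le1$ and $\Delta^1U=0$, we have $\sum_j\pi_j\|\Delta^1x^1_j\|^2\le\|\Delta^1\|^2/r_0$. By (P2), the second derivative of $z^L_j$ along $\Delta$ has norm at most

$$C\|\Delta^L\|\,\|\Delta^1x^1_j\|+C\|\Delta^1x^1_j\|^2.$$

The $\pi$-average of this bound is at most $C\|\Delta\|^2/\sqrt{r_0}$.

Replace $\Psi$ by a supporting affine function at any attainable output. By (4), the resulting objective has second derivative at least $(\eta-C/\sqrt{r_0})\|\Delta\|^2\ge0$. The objective of (6) is the pointwise supremum of these convex functions. □

### C. Multipliers of Small Nodes

The skeleton has unbounded dimension, so it cannot simply be placed on a grid. We use the optimality conditions instead. Fix a global minimizer $\theta^*$ of $F$. In this subsection and the next, quantities without a tilde refer to $\theta^*$.

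There is a subgradient $\lambda^L\Pi$ of $\Psi$ such that the multipliers $\lambda^l=h'(z^l)\circ((w^{l+1})^\top\lambda^{l+1})$ satisfy

$$\bar w^l=-\eta^{-1}\lambda^l\Pi(\bar x^l)^\top,\qquad l\in\mathcal I_L.\tag{7}$$

By (3) and (4), all columns of all $\lambda^l$ have norm at most $C$. Let $X^l=(\bar x^l)^\top\bar x^l$, which is the lifted variable of [1] up to the bias row, and let $Y^l=(\lambda^l)^\top\lambda^l$. Then (7) gives

$$z^l=-\eta^{-1}\lambda^l\Pi X^l,\qquad\|\bar w^l\|^2=\eta^{-2}\sum_{j,j'}\pi_j\pi_{j'}X^l_{jj'}Y^l_{jj'}.\tag{8}$$

Define

$$\Gamma=1+\sum_{j=1}^{L-2}\big(HR/\sqrt j\big)^j,\qquad k=\big\lceil8H(1+\nu)\Gamma^2/\eta\big\rceil.\tag{9}$$

Both are bounded independently of $L$.

**Lemma 2.** *There is a constant $\rho\in(0,1]$ with the following property. For every hidden layer $l$ there are holomorphic maps $e^l,a^l:\mathbb D^k\to\mathbb C^{1\times m}$ which vanish at zero, are real at real points, have entries bounded by $C$, and satisfy*

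$$a^l(t)=h\big(-\eta^{-1}e^l(t)\Pi X^l\big).$$

*Every node $i$ with $\|\bar w^l_{i*}\|\le\rho$ has a label $t_i\in\mathbb R^k$ such that*

$$\|t_i\|\le\|\bar w^l_{i*}\|/\rho,\qquad\lambda^l_{i*}=e^l(t_i),\qquad x^{l+1}_{i*}=a^l(t_i).$$

*Proof.* Keep $\bar x^l$ and $\lambda^{l+1}$ fixed. For a complex row vector $u$, define

$$v(u)=-\eta^{-1}\lambda^{l+1}\Pi\,h(u\bar x^l)^\top,\qquad E(u)=h'(u\bar x^l)\circ\big(v(u)^\top\lambda^{l+1}\big),$$

$$G(u)=-\eta^{-1}E(u)\Pi(\bar x^l)^\top.$$

On a ball of constant radius these maps are holomorphic and vanish at zero. On this ball, $\|v\|$, $\|G\|$ and the entries of $E$ are at most $C$. If $u=\bar w^l_{i*}$ lies in the ball, then (7) gives $v(u)=w^{l+1}_i$, $E(u)=\lambda^l_{i*}$ and $G(u)=u$.

The derivative of $G$ at zero is $u\mapsto(h'(0)/\eta)^2uM^\top M$, where $M=\lambda^{l+1}\Pi(\bar x^l)^\top$. By (3), we have $\|\lambda^{l+1}_j\|\le\Gamma\|\lambda^L_j\|$ and $\|\bar x^l_j\|\le2\Gamma$. By (4) and (5), $\sum_j\pi_j\|\lambda_j^L\|\le2+2\nu$. Hence the nuclear norm of $M$ is at most $4(1+\nu)\Gamma^2$, and at most $k$ singular values exceed $\eta/(2H)$.

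Let $A$ have the corresponding right singular vectors as rows, padded with zeros to $k$ rows, and let $P=I-A^\top A$. The derivative of $u\mapsto G(u)P$ has norm at most $1/4$ at zero. Cauchy's estimates along complex lines do not depend on the dimension. They show that this norm is at most $1/2$ on a closed ball of some constant radius $\rho_1\le1$. Decrease $\rho_1$ so that $G$ maps this ball into the original one.

Set $\rho=\rho_1/(4\sqrt k)$. For $t\in\mathbb D^k$, the map

$$u\mapsto\rho\,tA+G(u)P$$

is a contraction of the ball of radius $\rho_1$ into itself. Its fixed point $u(t)$ is a uniform limit of holomorphic iterates started at zero. It is therefore holomorphic, real for real $t$, and zero at $t=0$.

Take $e^l(t)=E(u(t))$ and $a^l(t)=h(G(u(t))\bar x^l)$. A row $\bar w^l_{i*}$ of norm at most $\rho$ is fixed by $G$, so it equals $u(t_i)$ for $t_i=\bar w^l_{i*}A^\top/\rho$. □

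Call a node *small* if $\|\bar w^l_{i*}\|\le\rho$, and *large* otherwise. With $B=R^2/\rho^2$, each layer has at most $B$ large nodes, and its labels satisfy $\sum_i\|t_i\|^2\le B$.

### D. Moment Matching

Fix $\gamma\in(0,1/2)$ and put $N=\lceil k+2B/\gamma^2\rceil$. A holomorphic function bounded by one on $\mathbb D^k$ or $\mathbb D^{2k}$ has Taylor coefficients of order $j$ at most $2^{-j}$. We can thus choose $q=O(\log(1/\gamma))$ so that truncation at degree $q$ changes any such function by at most $\gamma^3$ when all coordinates lie in $[-1,1]$.

**Lemma 3.** *For every $n\ge0$, one can construct in time $\exp(C\log^{k+2}(1/\gamma))$ a list $\mathcal T(n)$ of multisets in $[-1,1]^k$, each with at most $\min\{n,N\}$ points, with the following property. Let $T$ consist of at most $n$ points of the real unit ball, with $\sum_{t\in T}\|t\|^2\le B$. Then some $\tilde T\in\mathcal T(n)$ satisfies*

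$$\Big|\sum_{t\in T}\varphi(t)-\sum_{t\in\tilde T}\varphi(t)\Big|\le C\gamma$$

*for all holomorphic $\varphi$ on $\mathbb D^k$ with $|\varphi|\le1$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$.*

*Proof.* At most $B/\gamma^2$ points have norm above $\gamma$. If more than $k+B/\gamma^2$ other points remain, diagonalize their matrix $\sum tt^\top$. Replace them, for each eigenvalue $\mu$, by $\lceil\mu/\gamma^2\rceil$ equal multiples of its eigenvector whose squared norms sum to $\mu$. This preserves $\sum tt^\top$, keeps these norms at most $\gamma$, and reduces the number of points. Since $\varphi$ is a quadratic form plus $O(\|t\|^3)$, the sum changes by at most $CB\gamma$. At most $\min\{n,N\}$ points are left.

Round their coordinates toward zero to multiples of $1/N'$, where $N'=\lceil\gamma^{-3}\rceil$. This changes the sum by at most $CN\gamma^3\le C\gamma$. Two grid multisets with at most $N$ points and equal moments up to degree $q$ give sums within $2N\gamma^3$ of each other. It therefore suffices to list one multiset for each attainable moment vector.

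There are at most $(2NN'^q+1)^{(q+1)^k}$ such vectors. Dynamic programming finds the representatives by adding one grid point at a time and keeping one multiset per vector. □

For each hidden layer $l$, let $\beta_l$ be the number of large nodes. Apply Lemma 3 with $n=n_l-\beta_l$ to the labels of the small nodes, obtaining $\tilde T_l$. We now rebuild all layers simultaneously.

Let the rows of $\tilde\lambda^l$ be the rows of $\lambda^l$ at large nodes, then $e^l(t)$ for $t\in\tilde T_l$, then zeros up to a total of $n_l$. Set $\tilde\lambda^L=\lambda^L$ and $\tilde x^1=\bar x^1$, and define

$$\tilde z^l=-\eta^{-1}\tilde\lambda^l\Pi X^l,\qquad\tilde x^{l+1}=\begin{bmatrix}h(\tilde z^l)\\ \mathbf 1^\top\end{bmatrix},\qquad\tilde w^l=-\eta^{-1}\tilde\lambda^l\Pi(\tilde x^l)^\top.\tag{10}$$

The first formula uses the *original* matrix $X^l$. Let $\tilde\theta$ be the network whose weight-and-bias matrices are $\tilde w^l$.

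**Lemma 4.** *If $L\gamma$ is below a small constant, then $\|\tilde\theta\|^2\le\|\theta^*\|^2+CL\gamma$ and $F(\tilde\theta)\le F(\theta^*)+CL\gamma$.*

*Proof.* The rows of $h(\tilde z^l)$ are the original activations of the large nodes, the vectors $a^l(t)$ for $t\in\tilde T_l$, and zeros. Let $\tilde X^l=(\tilde x^l)^\top\tilde x^l$ and $\tilde Y^l=(\tilde\lambda^l)^\top\tilde\lambda^l$.

A product of two entries of $a^l$, or of two entries of $e^l$, is bounded and vanishes to second order at zero. By Lemma 3, all entries of $\tilde X^l-X^l$ and $\tilde Y^l-Y^l$ are at most $C\gamma$ in absolute value. The norm formula in (8) also holds for $\tilde w^l,\tilde X^l,\tilde Y^l$, which proves the first claim.

The diagonal of $\tilde Y^l$ shows that the columns of $\tilde\lambda^l$ have norm at most $C$. Hence the columns of

$$\tilde w^l\tilde x^l-\tilde z^l=-\eta^{-1}\tilde\lambda^l\Pi(\tilde X^l-X^l)$$

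have norm at most $C\gamma$. Let $d_l$ be the largest column distance between $\tilde z^l$ and the actual preactivations of $\tilde\theta$. Then $d_1=0$ and $d_l\le H\|\tilde w^l\|d_{l-1}+C\gamma$, so (3) gives $d_L\le C\gamma$. Since $\tilde z^L=z^L$, the second claim follows from (4). □

### E. Enumeration of Skeletons

**Definition 3.** *A template is a skeleton built as follows.*

1. *In each hidden layer $l$, choose an integer $0\le\beta_l\le\min\{B,n_l\}$ and declare the first $\beta_l$ nodes individual. Label the next nodes by a multiset from $\mathcal T(n_l-\beta_l)$. Set all skeleton weights incident to the remaining nodes to zero.*
2. *Treat the $r$ projected inputs and the bias units as individual nodes. Each individual node forms its own type. The labeled nodes of a layer form one further type.*
3. *For each $l\in\mathcal I_{L-1}$ and each pair of types joined by layer $l$, choose a polynomial of degree at most $q$ in the labels of the endpoints, hence in $0$, $k$ or $2k$ variables. Its coefficients are multiples of $\gamma^3/(q+1)^{2k}$ bounded by a sufficiently large constant. Its values are the weights between the two types.*

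The list of templates does not depend on the data.

**Algorithm 1** Global training.

1. Reduce the depth as in Section IV-A and compute $U$.
2. Set $\gamma=c\varepsilon/L$ for a sufficiently small constant $c$.
3. For every template $\sigma$ with $\|\sigma\|\le2R$, solve (6) to accuracy $\varepsilon/8$.
4. Return the network with the smallest value of $F$.

**Theorem 1.** *Fix $h,\eta,K,\nu$, and let $k$ be given by (9). On every $\nu$-stable instance of (2), and in particular on every unconstrained instance, Algorithm 1 returns an $\varepsilon$-optimal network after solving at most*

$$\exp\big(C\log^{2k+2}(1/\varepsilon)\big)\tag{11}$$

*convex programs. Both $C$ and $k$ are bounded independently of the architecture and the data. The running time is (11) times a polynomial in the size of the data and the network.*

*Proof.* By (10), each entry of the skeleton of $\tilde\theta$ equals $-\eta^{-1}e\Pi a^\top$. Here $e$ is a row of $\tilde\lambda^l$ and $a$ is a row of $\tilde x^l$, with $U^\top x^1$ replacing $x^1$ when $l=1$.

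Regard the large nodes as individual. By Lemma 2, for each pair of types this entry is a holomorphic function of the labels, bounded by $C$. Truncating its Taylor series and rounding the coefficients changes it by at most $C\gamma^3$. Each layer has at most $(N+C)^2$ such entries, so some template lies within $C\gamma\sqrt L$ of the skeleton of $\tilde\theta$.

Complete this template with the free part of $\tilde\theta$. By Lemma 4, both parts have norm at most $2R$. Since $F$ is Lipschitz, the objective value is at most $\min F+CL\gamma\le\min F+\varepsilon/8$. The algorithm therefore reaches accuracy $\varepsilon/4$ for the reduced problem, and Lemma 1 applies.

Each layer allows $\exp(C\log^{k+2}(1/\gamma))$ choices of labels and $\exp(Cq^{2k}\log(1/\gamma))$ choices of polynomials. Together with (5), this gives (11). By Proposition 1, each instance of (6) is solved by $O(\varepsilon^{-2})$ projected subgradient steps, each costing one forward and one backward pass. □

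The running time counts arithmetic operations, one eigendecomposition, and evaluations of $h$, $h'$, $\phi_{ij}$ and subgradients of $\phi_{ij}$. For tanh and $K=0$, inverse-polynomial precision suffices in all these steps, so the bound also holds for bit complexity. If moreover $L=2$, then $k=\lceil8/\eta\rceil$.

## V. Lower Bounds

We now show that the form of (11) cannot be improved. In Sections V-A to V-C, we take $K=0$, $L=2$, $h=\tanh$ and $\eta\le1/48$. Set

$$p=\lfloor1/(12\eta)\rfloor,\qquad d=3p+1,\qquad n_0=n_2=d.$$

Constants, including those in $O(\cdot)$, may depend on $\eta$ unless they are called absolute.

### A. A Hard Moment Problem

Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete [16]. Equivalently, one asks for a nonnegative integer table $(T_{abc})$ whose *line sums* $\sum_cT_{abc}$, $\sum_bT_{abc}$ and $\sum_aT_{abc}$ equal three given $0/1$ matrices.

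**Lemma 5.** *From a sufficiently large instance with at most $N$ vertices per part, one can either decide the instance or compute an integer $D=\Theta(N^{1/(p-1)})$ and a signed measure $\mu^\circ$ on $\{0,\dots,D+1\}^{3p}$, in polynomial time. The measure has total variation $2^{O(D)}$ and positive integer mass $n$. With $Q=3D+2$:*

*(a) If a partition exists, then some multiset of $n$ points of this grid has the same moments as $\mu^\circ$ up to degree $Q$.*

*(b) If $\xi_1,\dots,\xi_n\in\mathbb R^{3p}$ satisfy $|\sum_iP(\xi_i)-\int P\,d\mu^\circ|\le2^{-D^2}$ for all monomials $P$ of degree at most $Q$, then a partition exists.*

*Proof.* Write $|u|=\sum_iu_i$. Let $S=\{u\in\mathbb Z_{\ge0}^p:1\le|u|\le D+1\}$, and call $a\in S$ a *marker* if $|a|=D+1$. Take the least $D$ for which there are at least $N$ markers. After adding isolated vertices and updating $N$, identify each part of the graph with the set of markers.

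For a marker $a$, put $\binom au=\prod_i\binom{a_i}{u_i}$ and define

$$\mu_a=2^{D+1}\sum_{u\in S,\ |u|\le D}\delta_u+\sum_{0\ne u\le a}(-1)^{|a-u|}\binom au\delta_u.$$

This is a nonnegative integer measure of mass $2^{O(D)}$. It gives mass one to $a$ and zero to every other marker.

A finite difference of order $D+1$ annihilates every polynomial $P$ of degree at most $D$. The second sum therefore integrates $P$ to $(-1)^DP(0)$. Hence the moments of $\mu_a$ up to degree $D$ do not depend on $a$.

For a real table $T$, let $\mu_T=\sum T_{abc}\,\mu_a\otimes\mu_b\otimes\mu_c$. A monomial of degree at most $Q$ has degree at most $D$ in one of the three blocks of variables. Its integral against $\mu_T$ thus depends only on the line sums of $T$.

Compute the minimum-norm real table $T^\circ$ with the required line sums. If it does not exist, or its norm exceeds $N$, there is no partition. Otherwise take $\mu^\circ=\mu_{T^\circ}$. Its mass is the number of edges between two of the parts times the cube of the mass of $\mu_a$. This is a positive integer unless the graph has no edges. Claim (a) follows by taking $\mu_T$ for the table of a partition.

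For (b), we use test polynomials of degree at most $Q$ whose coefficients have absolute sum $2^{O(D\log D)}$. First apply, in each block $u\in\mathbb R^p$, the polynomial

$$\sum_{i=1}^p\prod_{j=0}^{D+1}(u_i-j)^2+\prod_{j=1}^{D+1}(|u|-j)^2.$$

It is nonnegative and vanishes on $S$, so its value at each $\xi_i$ is at most $2^{-D^2+O(D\log D)}$. In each product, all but at most one of the squared factors are at least $1/4$. For large $D$, it follows that each $\xi_i$ lies within $2^{-D^2/3}$ of a point $\hat\xi_i\in S^3$.

On $S$, the polynomial $I_a(u)=\prod_i\binom{u_i}{a_i}$ is the indicator of the marker $a$ and has degree $D+1$. The polynomial $I_*(u)=\binom{|u|-1}{D}$ is the indicator of the set of all markers and has degree $D$. Thus $I_a\otimes I_b\otimes I_*$ has degree $Q$.

Let $\hat T_{abc}$ count the points $\hat\xi_i$ equal to the marker triple $(a,b,c)$. The last polynomial sums to $\sum_c\hat T_{abc}$ over the $\hat\xi_i$, and integrates to $\sum_cT^\circ_{abc}$ against $\mu^\circ$. These two integers differ by at most $2^{-D^2/3+O(D\log D)}<1$, so they are equal. The other line sums are treated in the same way, and $\hat T$ gives a partition. □

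### B. Confining the Nodes to a Sphere

Let $x$ be uniform on the unit sphere of $\mathbb R^d$. A hidden node has input weight $w$, bias $b$ and output weight $v$. A linear term in the labels, combined with weight decay, will charge each node a multiple of

$$\Phi(w,b,v)=\|w\|^2+b^2+\|v\|^2-2\alpha\big\langle v,\ \mathbb E[x\tanh(\langle w,x\rangle+b)]\big\rangle.$$

**Lemma 6.** *For every sufficiently small $s>0$, there are $\alpha\in(0,3d/2)$ and $\beta\in[s/2,2s]$ such that $\Phi$ attains its minimum at every point of $\mathcal O=\{(s\omega,0,\beta\omega):\|\omega\|=1\}$, and*

$$\Phi-\min\Phi\ge cs^2\operatorname{dist}(\cdot,\mathcal O)^2.$$

*Proof.* Write $w=\varrho\omega$ with $\varrho\ge0$ and $\|\omega\|=1$. Put $\psi(\varrho,b)=\mathbb E[x_1\tanh(\varrho x_1+b)]$, where $x_1$ is a coordinate of $x$. By symmetry and the identity

$$\tanh(t+b)+\tanh(t-b)=\frac{2\sinh2t}{\cosh2t+\cosh2b},$$

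we have $0\le\psi(\varrho,b)\le\psi(\varrho,0)$. Let $\Theta(u)=\psi(\sqrt u,0)^2$ and $\varphi(u)=u-\alpha^2\Theta(u)$. Completing the square gives

$$\Phi\ge\|v-\alpha\psi(\varrho,b)\omega\|^2+b^2+\varphi(\varrho^2),\tag{12}$$

with equality when $b=0$.

Near zero, $\Theta$ is analytic and $\Theta(u)=u/d^2-2u^2/(d^2(d+2))+O(u^3)$. Choose $\alpha=\Theta'(s^2)^{-1/2}$ and $\beta=\alpha\psi(s,0)$. Then $\varphi'(s^2)=0$, and as $s\to0$ we have $\alpha\to d$ and $\beta/s\to1$.

On a fixed interval $[0,u_0]$ we have $\varphi''\ge c$. For $\varrho^2\le u_0$, this gives

$$\varphi(\varrho^2)-\varphi(s^2)\ge cs^2(\varrho-s)^2.$$

The ratio $\psi(\varrho,0)/\varrho$ decreases strictly from $1/d$. So for $\varrho^2\ge u_0$ and small $s$ we have $\varphi(\varrho^2)\ge c\varrho^2$, while $\varphi(s^2)\le0$. The displayed bound therefore holds for all $\varrho$. The lemma follows from (12), since $\psi$ is 1-Lipschitz in each argument. □

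A node in $\mathcal O$ computes $f_\omega(x)=\beta\omega\tanh(s\langle\omega,x\rangle)$. The next lemma recovers the moments of a collection of such nodes from their total output.

**Lemma 7.** *Let $s\le(2d)^{-Q-1}/2$. For every signed measure $\mu$ on the sphere and every even polynomial $P$ of degree at most $2Q$,*

$$\Big|\int P\,d\mu\Big|\le\frac2\beta\Big(\frac{2d}s\Big)^{2Q+1}\max_{\|\omega\|=1}|P(\omega)|\ \Big\|\int f_\omega\,d\mu\Big\|_{L^2}.$$

*Proof.* The Funk–Hecke formula [17] states that a spherical harmonic $Y$ of degree $j$ satisfies

$$\mathbb E[Y(x)\tanh(s\langle\omega,x\rangle)]=\chi_jY(\omega),\qquad\chi_j=\mathbb E[G_j(x_1)\tanh(sx_1)].$$

Here $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. It is bounded by one on $[-1,1]$, is orthogonal to lower powers, and satisfies

$$\mathbb E[G_j(x_1)x_1^j]=\frac{j!}{d(d+2)\cdots(d+2j-2)}\ge d^{-j}.$$

For odd $j$, the $j$th Taylor coefficient of tanh has modulus in $[2^{-j},1]$. Hence $|\chi_j|\ge(s/2d)^j-2s^{j+2}\ge\frac12(s/2d)^j$ for odd $j\le2Q+1$.

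Expand $\omega P(\omega)=\sum_jY_j(\omega)$ in vector-valued harmonics of these degrees. Then

$$\mathbb E\Big\langle\sum_j\chi_j^{-1}Y_j(x),\ \int f_\omega(x)\,d\mu\Big\rangle=\beta\int P\,d\mu.$$

The claim follows from Cauchy–Schwarz and the orthogonality of the $Y_j$. □

### C. Reduction to Training

ETH [18] asserts that 3-SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$ for some $\delta>0$.

**Theorem 2.** *Assume ETH. There is an absolute constant $c_0>0$ such that, for every fixed rational $\eta\in(0,c_0]$, no algorithm finds an $\varepsilon$-optimal solution of the unconstrained problem (2a) in time*

$$\mathrm{poly}(\text{instance size})\cdot\exp\big(O(\log^{c_0/\eta}(1/\varepsilon))\big).$$

*This holds for tanh networks with one hidden layer, $O(1/\eta)$ inputs and outputs, and $\varepsilon\ge1/m$.*

*Proof.* Take $D,Q,n,\mu^\circ$ from Lemma 5, and let the hidden width be $n$. For integers $C_1,C_2$, chosen sufficiently large in this order, set

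$$s=2^{-C_1D},\qquad\tau=2^{-C_2D^2},\qquad\varepsilon=\tau^{2Q+1}/10=2^{-O(D^3)}.$$

Write points of the sphere as $\omega=(\omega_0,\omega')\in\mathbb R\times\mathbb R^{3p}$. Near the pole $(1,0)$, the map $\omega\mapsto\omega_0\omega'$ has an analytic inverse $\Omega$. Define

$$g(x)=\int f_{\Omega(\tau\xi)}(x)\,d\mu^\circ(\xi),\qquad y(x)=g(x)+\eta\alpha x.$$

We have $\eta\alpha\le1/2$. For large $C_1$, the function $g$ is $\frac12$-Lipschitz, and $g(0)=0$. Thus $y$ is 1-Lipschitz and maps the unit ball into itself.

Let $f$ be the network function, and let $J_\infty$ be (2a) with the sample average replaced by the expectation over the sphere. Expanding the square gives

$$J_\infty(\theta)=J^\circ+\frac12\|f-g\|_{L^2}^2+\frac\eta2\sum_{i=1}^n\big(\Phi(w_i,b_i,v_i)-\min\Phi\big)+\frac\eta2\|b^{\rm out}\|^2,\tag{13}$$

where $b^{\rm out}$ is the output bias and

$$J^\circ=\eta\alpha\,\mathbb E\langle g(x),x\rangle+\tfrac12\eta^2\alpha^2+\tfrac12\eta n\min\Phi.$$

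*Completeness.* Suppose that a partition exists, and take the points $\xi_i$ from Lemma 5(a). Place the nodes in $\mathcal O$ with directions $\Omega(\tau\xi_i)$, and set $b^{\rm out}=0$. The last two terms of (13) vanish.

The map $\zeta\mapsto f_{\Omega(\zeta)}(x)$ is holomorphic and bounded on a fixed complex neighborhood of zero, uniformly in $x$ and $s$. Its Taylor terms up to degree $Q$ cancel in $f-g$. Hence $\|f-g\|_{L^2}\le2^{O(D)}(CD\tau)^{Q+1}$, and $J_\infty\le J^\circ+\varepsilon$. This network has $\|\theta\|^2\le5ns^2\le1$.

*Soundness.* Suppose that $J_\infty(\theta)\le J^\circ+10\varepsilon$. By (13) and Lemma 6, node $i$ is within $C\sqrt\varepsilon/s$ of a point of $\mathcal O$, with direction $\omega_i$ say. Moreover, $\|f-g\|_{L^2}$ and $\|b^{\rm out}\|$ are at most $C\sqrt\varepsilon$. Consequently,

$$\Big\|\sum_if_{\omega_i}-g\Big\|_{L^2}\le Cn\sqrt\varepsilon/s.$$

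Put $\Xi(\omega)=\omega_0\omega'/\tau$, so that $\Xi(\Omega(\tau\xi))=\xi$. For a monomial $P$ of degree at most $Q$, the polynomial $P(\Xi(\omega))$ is even, has degree at most $2Q$, and is bounded by $\tau^{-Q}$ on the sphere. Apply Lemma 7 to $\sum_i\delta_{\omega_i}$ minus the image of $\mu^\circ$ under $\xi\mapsto\Omega(\tau\xi)$. This gives

$$\Big|\sum_iP(\Xi(\omega_i))-\int P\,d\mu^\circ\Big|\le2^{O(D^2)}\tau^{-Q}\sqrt\varepsilon\le2^{O(D^2)}\sqrt\tau,$$

with an implied constant independent of $C_2$. For large $C_2$ the bound is at most $2^{-D^2}$, so a partition exists by Lemma 5(b).

*Finite data.* On the ball $\|\theta\|\le R$, the loss is $C$-Lipschitz in $x$. Take the points of a grid of mesh $c\varepsilon$ in the shell $1/2\le\|x\|\le1$, and project them to the sphere. Round these points and their labels toward zero to rationals with precision $c\varepsilon$. For small $c$, this gives $1/\varepsilon\le m\le\varepsilon^{-O(1)}$ samples with $|J-J_\infty|\le\varepsilon$ on the ball.

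Every $\varepsilon$-optimal $\hat\theta$ lies in this ball. Therefore $J(\hat\theta)\le J^\circ+3\varepsilon$ if a partition exists, and $J(\hat\theta)>J^\circ+9\varepsilon$ otherwise. The data, and $J^\circ$ to accuracy $\varepsilon$, can be computed in time $2^{O(D^3)}$ by quadrature in fixed dimension.

An algorithm as in the statement would thus decide triangle partition in time

$$\exp\big(O(D^{3c_0/\eta})\big)\le\exp\big(O(N^{72c_0})\big),$$

where we used $p-1\ge1/(24\eta)$. Since 3-SAT reduces to triangle partition in polynomial time, this contradicts ETH when $c_0$ is a small enough absolute constant. □

### D. Role of the Assumptions

The following two reductions show that Theorem 1 needs both the penalty and the smoothness. The second uses the connection between ReLU training and maximum cuts developed by Wang and Pilanci [19].

**Proposition 2.** *With one hidden node, each of the following is NP-hard to inverse-polynomial additive accuracy:*

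*(a) minimizing the loss $\frac1{2m}\|z^L-y\|^2$ of a tanh network subject to $\|\theta\|^2\le2$;*

*(b) minimizing (2a) for a ReLU network, with any fixed rational $\eta\le1/8$.*

*Proof.* (a) Computing the independence number $\alpha_G$ of a cubic graph on $N$ vertices is NP-hard [20]. Let $a$ range uniformly over the vectors $(\pm e_i\pm e_j)/2$, where $ij$ is an edge and the $e_i$ are coordinate vectors. Use inputs $sa$ and labels $a$, with $s=N^{-4}$. Then $\mathbb Eaa^\top=\varsigma I$ for $\varsigma=1/(2N)$. The Motzkin–Straus theorem [21] gives

$$q_G\triangleq\min_{\|\omega\|=1}\mathbb E\langle\omega,a\rangle^4=\frac1{8N}\min_{\|\omega\|=1}\Big(\sum_i\omega_i^4+2\sum_{\text{edges }ij}\omega_i^2\omega_j^2\Big)=\frac1{8N\alpha_G}.$$

With $T=\tanh(s\langle w,a\rangle+b)$, the loss is at least $\frac14+\frac12\|v\|^2\operatorname{Var}T-\mathbb E[\langle v,a\rangle T]$. Put $\iota=1-\tanh'(b)\langle v,w\rangle\ge0$. The norm constraint places $(w,b,v)$ within $C\sqrt\iota$ of some $(\omega,0,\omega)$ with $\|\omega\|=1$. Taylor expansion in $s$ then bounds the loss below by

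$$\tfrac14-s\varsigma+\tfrac12s^2\varsigma+\tfrac13s^3q_G+\big[s(1-s)\varsigma\iota-Cs^3\sqrt\iota\,\big]-O(s^4).$$

The bracket is at least $-Cs^5/\varsigma\ge-Cs^4$. Taking $v=w$ to be a minimizing $\omega$, with zero biases, attains the first four terms up to $O(s^4)$. Hence accuracy $cs^3/N^3$ determines $\alpha_G$.

(b) Consider a graph on $N$ vertices with maximum cut $M$, which is NP-hard to compute [20]. Let $a_1,\dots,a_N$ be the rows of its signed incidence matrix divided by $N$. Let $a_{N+1}=\dots=a_{2N}$ be a unit vector orthogonal to them. For $\tau\in(0,1]$, use the $4N$ samples $(\pm\tau a_j,1)$ and $4N$ copies of $(0,-1)$. Then $\mathbb Ey=0$ and

$$\mathbb E\big[y\,(\langle w,x\rangle+b)_+\big]=\frac1{8N}\sum_j\big(\tau|\langle w,a_j\rangle|-|b|\big)_+.$$

This is nonnegative, and its maximum over $b$ and unit vectors $w$ is

$$\Lambda=\frac\tau{8N}\max_{\pm}\Big\|\sum_j\pm a_j\Big\|=\frac\tau8\sqrt{1+4M/N^4}.$$

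If $\Lambda\le\eta$, then $J\ge1/2$ by AM–GM. If $\Lambda>\eta$, a maximizing direction with $\|w\|=v=\sqrt{\Lambda-\eta}$ and zero biases gives $J\le\frac12-\frac12(\Lambda-\eta)^2$. For any threshold $M_0$, choose a rational $\tau\le8\eta$ so that $\Lambda\le\eta$ when $M\le M_0$, and $\Lambda\ge\eta+cN^{-4}$ otherwise. Accuracy $cN^{-8}$ then decides whether $M>M_0$. □

## VI. Conclusion

Any fixed amount of weight decay reduces the global training of smooth networks of arbitrary size to quasi-polynomially many convex programs, and stable class-wise constraints can be enforced exactly. Under ETH, quasi-polynomial time is necessary, and for one hidden layer the exponent of the logarithm is $\Theta(1/\eta)$.

These results concern worst-case complexity for normalized data. The constants grow rapidly as $\eta$ decreases, and Algorithm 1 is not intended for practical use. For fixed depth $L\ge3$, our exponent is $O(\eta^{-(L-1)})$, and its optimal order remains open.
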